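# The Exact Minimax Error of Iterative Graph Expansion in Linear Models with Bounded Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative graph expansion selects confounders by repeatedly asking a user for primary adjustment sets. Its existing guarantees apply only once a sufficient adjustment set has been found. We determine how accurately the causal effect can be recovered after $r$ rounds of questions. We consider linear structural equation models on directed acyclic graphs of any size, with every variable observable. We assume that confounding induces correlations of at most $\theta=1/\cosh\alpha<1$ between groups of errors in any working graph. If the user lists the minimal primary adjustment sets and marks those made of common causes, the minimax standardized error is exactly $1/\sinh(2^r\alpha)$. A bisection strategy followed by least squares attains this value. No randomized procedure does better, whatever estimator it uses, even if it knows the joint distribution of all variables named by the user. If the total number of questions is fixed, or if the user returns one arbitrary minimal primary adjustment set per question, the minimax error stays at $1/\sinh(2\alpha)$, its value after the first question.

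**MSC subject classifications.** Primary 62D20; secondary 62A09, 62C20.

**Keywords.** Causal inference, confounder selection, collider bias, sensitivity analysis, minimax lower bound.

## 1. Introduction

Suppose that the effect of a treatment $X$ on an outcome $Y$ is to be estimated by covariate adjustment, and that nobody has drawn the causal graph. Guo and Zhao (2023) proposed to choose the covariates through a dialogue. The user is shown two variables and supplies a *primary adjustment set*, which blocks the collider-free confounding paths between them. The new variables may be confounded with the old ones, which prompts further questions. The dialogue succeeds when no path of bidirected edges connects $X$ and $Y$ in the marginal graph of the selected variables. This stopping rule is their *district criterion*.

However, a user who can always think of another common cause may give up long before the criterion is met. The soundness and completeness theorem of Guo and Zhao says nothing about the covariates in hand at that point. This leaves open how much bias an unfinished expansion removes, and how much could be gained by better questions or a better estimator. We answer both questions exactly for linear models with bounded confounding.

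### 1.1. Overview of the main result

We count *rounds*. In one round, a procedure submits any number of questions about the variables named so far. The user answers each with the list of minimal primary adjustment sets, and marks those that consist of common causes. We assume a linear model on a directed acyclic graph (DAG) whose variables can all be measured once they are named.

Some limit on the strength of confounding is needed. We assume that in every marginal graph that expansion can reach, the errors of two disjoint groups of variables have canonical correlation at most $\theta=1/\cosh\alpha$. The number of variables and the degrees of the graph are unrestricted. Estimation error is measured in units of the usual ratio of residual standard deviations.

Under these assumptions, Theorem 3 shows that the best worst-case error after $r$ rounds is
$$
\frac{1}{\sinh(2^r\alpha)}.
$$
For fixed $\theta$, accuracy $\varepsilon$ therefore takes $\log_2\log(1/\varepsilon)+O(1)$ rounds, however large the graph is.

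For the upper bound, we arrange the selected variables in layers from $X$ to $Y$ and ask only for common causes of consecutive layers. Each round doubles the guaranteed length of the shortest bidirected path from $X$ to $Y$. For the lower bound, we construct a nested family of butterfly graphs. Every variable that can be named within $r$ rounds is an independent standard normal variable, including $X$ and $Y$, yet the causal effect can be either of $\pm1/\sinh(2^r\alpha)$.

The closest earlier results concern small fixed graphs. Greenland (2003) and Ding and Miratrix (2015) found that collider bias tends to be smaller than confounding bias; see also Nguyen, Dafoe and Ogburn (2019). In particular, Ding and Miratrix showed that adjusting for the centre of a linear butterfly reduces the bias from second to fourth order in the edge coefficients. This is the first step of the doubling studied here. Our error scale is standard in omitted variable analysis (Cinelli and Hazlett, 2020), which Diegert, Masten and Poirier (2022) develop for endogenous controls. Those analyses take the set of controls as given. Lower bounds are also known for learning a causal graph, in terms of interventions with limited rounds (Choo and Shiragur, 2023) or independence tests (Franquesa Monés, Zhang and Uhler, 2026). We know of no earlier upper or lower bound on the error of an unfinished graph expansion.

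### 1.2. Other contributions and organization

First, we give a quantitative district criterion for linear models that allows unobserved variables (Theorem 1). Suppose that confounding in the marginal model has strength at most $\theta$ and that the shortest bidirected path from $X$ to $Y$ has $d$ edges. Then the standardized bias is at most $1/\sinh(d\alpha)$.

Second, we show that two features of the dialogue are needed for worst-case convergence in the model class above (Theorem 4). A fixed total number of questions is no better than one question. Neither is any fixed number of rounds with a user who returns one arbitrary minimal set, and so may name mediators in place of common causes.

Three ideas are borrowed. Bounding the inverse of a band matrix by polynomial approximation goes back to Demko, Moss and Smith (1984). The algebra behind our extremal model is cyclic reduction (Buzbee, Golub and Nielson, 1970; Heller, 1976). Concealing an effect by cancellation along a bidirected path is in the spirit of the parity models of Shpitser and Pearl (2006).

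Section 2 sets up the problem. Sections 3 and 4 prove the upper bound, and Section 5 proves the matching lower bound. Section 6 treats the two restricted dialogues. An example and a discussion follow in Sections 7 and 8. The appendices contain the remaining proofs and a nonparametric upper bound.

## 2. Preliminaries

### 2.1. Graphical concepts

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on a finite set $V$. Let $X,Y\in V$ be distinct, with $Y$ not an ancestor of $X$. A *covariate* is any other vertex that is a descendant of neither $X$ nor $Y$. For a set $S$ of covariates, write $\bar S=S\cup\{X,Y\}$.

A *confounding arc*, or simply an *arc*, is a path with no colliders and with arrowheads at both ends. A set *blocks* an arc if it contains one of its interior vertices. In a DAG, an arc consists of two directed paths that leave one vertex, called its *top*. For $W\subseteq V$, the marginal graph $\mathcal G(W)$ has the edge $A\leftrightarrow B$ exactly when some arc between $A$ and $B$ has no interior vertex in $W$.

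We use the following case of Lemma 2 of Guo and Zhao (2023).

> **(F)** Suppose that $A\neq B$ are joined by a walk with no colliders and with arrowheads at both ends, whose interior avoids $A$ and $B$. Then some arc between $A$ and $B$ uses only vertices of that walk.

**Definition 1.** Let $A\ne B$ and $T\subseteq V\setminus\{A,B\}$. A set $C$ of covariates is a *primary adjustment set* for $A,B$ relative to $T$ if it contains neither $A$, $B$ nor their descendants, and $T\cup C$ blocks every arc between $A$ and $B$. It is *minimal* if no proper subset is primary.

A *common cause* of $A,B$ relative to $T$ is a vertex outside $T\cup\{A,B\}$ that has directed paths to both $A$ and $B$ whose interiors avoid $T\cup\{A,B\}$. A minimal primary adjustment set is *pure* if all its members are common causes.

Two conventions differ slightly from those of Guo and Zhao. We explicitly restrict primary sets to covariates. We also take $T=W\setminus\{A,B\}$ when expanding an edge of $\mathcal G(W)$, so $T$ may contain $X$ or $Y$.

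**Definition 2.** The *working sets* are generated as follows. The set $\{X,Y\}$ is a working set. If $W$ is a working set, so is its union with any collection of minimal primary adjustment sets for pairs $A,B\in W$ relative to $W\setminus\{A,B\}$.

### 2.2. Linear models and confounding strength

A linear model on $\mathcal G$ has equations $v=\sum_u b_{uv}u+e_v$, where $b_{uv}=0$ unless $u\to v$. The errors have mean zero and a positive definite covariance matrix. Distinct errors are uncorrelated unless their vertices are joined by a bidirected edge. We write $\beta$ for the total effect of $X$ on $Y$.

Substituting out the variables outside $W$ gives linear equations on $W$ with errors $E^W_w$, $w\in W$. To describe these errors, *extend* any $x\in\mathbb R^W$ to $V$ by
$$
x_u=\sum_v b_{uv}x_v,\qquad u\notin W. \tag{1}
$$
Then $\sum_{w\in W}x_wE^W_w=\sum_{v\in V}x_ve_v$. Denote the variance of this sum by
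$$
Q_W(x)=x^\top\Omega^Wx .
$$
The matrix $\Omega^W$ is positive definite. The error $E^W_w$ involves only $e_w$ and the errors of vertices that reach $w$ by a directed path otherwise outside $W$. By (F), for $A\ne B$ we therefore have $\Omega^W_{AB}=0$ unless $A\leftrightarrow B$ in $\mathcal G(W)$.

**Definition 3.** The *confounding strength* of $W$ is
$$
\theta(W)=\max\big|\operatorname{corr}(x^\top E^W,\,y^\top E^W)\big|,
$$
where the maximum is over nonzero $x,y\in\mathbb R^W$ with disjoint supports.

This is a sensitivity parameter. It measures the dependence that remains after the causal effects within $W$ are removed, and it is unchanged by rescaling the variables. Throughout, we fix $\theta\in(0,1)$ and define $\alpha>0$ by $\cosh\alpha=1/\theta$.

**Lemma 1.** *Either of the following conditions implies $\theta(W)\le\theta$.*

1. *$(1-\theta)Q_W(x+y)\le(1+\theta)Q_W(x-y)$ whenever $x$ and $y$ have disjoint supports.*
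2. *$(1-\theta)\Delta\le Q_W\le(1+\theta)\Delta$ for some diagonal quadratic form $\Delta$.*

*Proof.* Choose scales and signs so that $Q_W(x)=Q_W(y)=1$ and the correlation $c$ is nonnegative. Condition 1 gives $(1-\theta)(1+c)\le(1+\theta)(1-c)$, that is, $c\le\theta$. Condition 2 implies condition 1 because $\Delta(x+y)=\Delta(x-y)$. ∎

*Remark 1.* Suppose that the errors $e_v$ are uncorrelated with unit variance and that $(b_{uv})$ has spectral norm at most $\rho<1$. By (1), $\|x_{V\setminus W}\|\le\rho\|x_V\|$. Hence $\|x_W\|^2\le Q_W(x)\le\|x_W\|^2/(1-\rho^2)$. It follows that $\theta(W)\le\rho^2/(2-\rho^2)$ for every $W$, whatever the size of the graph.

For a set $S$ of covariates, let $\beta_S$ be the coefficient of $X$ in the population least squares regression of $Y$ on $X$ and $S$. Define the scale
$$
\sigma(S)=\frac{\text{residual standard deviation of $Y$ on $(X,S)$}}{\text{residual standard deviation of $X$ on $S$}}.
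$$
Both quantities are determined by the distribution of $\bar S$. For $n$ Gaussian observations, $\sigma(S)/\sqrt n$ is the asymptotic standard error of the least squares estimate.

### 2.3. Interactive procedures

Let $\mathcal M_\theta$ be the class of linear models on finite DAGs in which every working set has confounding strength at most $\theta$. All variables are observable, but the procedure knows neither $V$ nor the graph.

Initially only $X$ and $Y$ are *named*. A *question* $(A,B;T)$ may involve only named variables. Its *answer* lists all minimal primary adjustment sets for $A,B$ relative to $T$ and marks the pure ones. Every variable in the answer becomes named. A *round* is a batch of questions submitted together.

At all times, the procedure may use the previous answers, the exact joint distribution of the named variables, and its own randomness. It finally returns a set $S$ of named covariates and a number $\hat\beta$, which need not equal $\beta_S$. Its *worst-case error* is
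$$
\sup_{\mathcal M_\theta}\ \mathbb E\,\frac{|\hat\beta-\beta|}{\sigma(S)}. \tag{2}
$$
The *minimax error* is the infimum of (2) over the permitted procedures. In the extremal model of Section 5, $\sigma(S)=1$ for every available $S$, so the choice of $S$ cannot be used to change the scale.

## 3. A quantitative district criterion

Let $d(S)$ be the least number of edges on a path of bidirected edges from $X$ to $Y$ in $\mathcal G(\bar S)$. Put $d(S)=\infty$ if there is no such path. The district criterion is the condition $d(S)=\infty$.

**Theorem 1.** *Consider a linear model on an ADMG and a set $S$ of covariates with $\theta(\bar S)\le\theta$. Then*
$$
|\beta_S-\beta|\le\frac{\sigma(S)}{\sinh(d(S)\,\alpha)} .
$$

*Proof.* Write $E=E^{\bar S}$ and $\Omega=\Omega^{\bar S}$. We first express the bias through a partial correlation.

Since $S$ consists of covariates, $S$ and $E_S$ have the same linear span. This span contains $X-E_X$. It also contains $Y-\beta X-E_Y$, because no directed path from $X$ to $Y$ meets $S$. Let $\tilde E_X,\tilde E_Y$ be the residuals of $E_X,E_Y$ on $E_S$, and let $\varrho$ be their correlation. The residuals of $X$ and $Y$ on $S$ are then $\tilde E_X$ and $\beta\tilde E_X+\tilde E_Y$. Therefore
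$$
\beta_S-\beta=\varrho\,\frac{\operatorname{sd}(\tilde E_Y)}{\operatorname{sd}(\tilde E_X)},
\qquad
\sigma(S)=\sqrt{1-\varrho^2}\,\frac{\operatorname{sd}(\tilde E_Y)}{\operatorname{sd}(\tilde E_X)} .
$$
It suffices to show that $|\varrho|\le1/\cosh(m\alpha)$ for every positive integer $m\le d(S)$.

For $0\le i<m$, let $L_i$ contain the vertices at bidirected distance $i$ from $X$ in $\mathcal G(\bar S)$. Let $L_m$ contain all remaining vertices of $\bar S$, including $Y$. With respect to these layers, $\Omega$ is block tridiagonal. Let $D$ be its block diagonal part.

Split any vector as $x=x'+x''$, with $x'$ supported on the even layers and $x''$ on the odd layers. Then
$$
|x^\top(\Omega-D)x|=2|x'^\top\Omega x''|
\le\theta\,(x'^\top\Omega x'+x''^\top\Omega x'')=\theta\,x^\top Dx .
$$
Hence $\Omega=D^{1/2}(I-\theta J)D^{1/2}$ for a symmetric block tridiagonal matrix $J$ with $\|J\|\le1$.

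Put $H=(I-\theta J)^{-1}$. Let $u$ and $v$ be the columns of $D^{-1/2}$ indexed by $X$ and $Y$. The formula for a partial correlation in terms of $\Omega^{-1}$ gives
$$
|\varrho|=\frac{|u^\top Hv|}{\sqrt{u^\top Hu\cdot v^\top Hv}} .
$$
Since $u$ is supported on $L_0$ and $v$ on $L_m$, we have $u^\top J^kv=0$ for $0\le k<m$.

Let $P_m$ be the Chebyshev polynomial of the first kind of degree $m$, and set $R(z)=P_m(z)/P_m(1/\theta)$. Then $(1-R(z))/(1-\theta z)$ is a polynomial of degree $m-1$. Consequently
$$
u^\top Hv=u^\top HR(J)v=(H^{1/2}u)^\top R(J)\,(H^{1/2}v).
$$
Because $|P_m|\le1$ on $[-1,1]$, we conclude that $|\varrho|\le\|R(J)\|\le1/P_m(\cosh\alpha)=1/\cosh(m\alpha)$. ∎

## 4. Graph expansion by bisection

Theorem 1 suggests that, while $X$ and $Y$ remain connected, the expansion should try to move them apart. The following procedure does so. Its layers may be empty.

**Algorithm 1 (Bisection).**

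1. Start with the layers $L_0=\{X\}$ and $L_1=\{Y\}$.
2. Repeat the following round $r$ times. Let $L_0,\dots,L_m$ be the current layers and let $W$ be their union.
   - For each $i=1,\dots,m$, each $A\in L_{i-1}$ and each $B\in L_i$, obtain a pure primary adjustment set for $A,B$ relative to $W\setminus\{A,B\}$.
   - Let $L_{i-1/2}$ be the union of the sets obtained for the index $i$.
   - Renumber $L_0,L_{1/2},L_1,\dots,L_m$ as $L_0,L_1,\dots,L_{2m}$.
3. Return the union $S_r$ of all layers except the first and the last.

**Theorem 2.** *On a DAG with all variables observable, every pure set requested by Algorithm 1 exists. On any ADMG, if the requested pure sets exist, then $\bar S_r$ is a working set and $d(S_r)\ge2^r$.*

*Proof.* We show by induction that the following hold after every round.

- (i) The layers are disjoint.
- (ii) Every vertex of $W\setminus\{X,Y\}$ is an ancestor of $X$.
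- (iii) Every bidirected edge of $\mathcal G(W)$ lies within a layer or joins consecutive layers.

All three hold initially. Suppose that they hold before some round, and let $W'$ be the union of the layers after it.

In each question, $A$ is $X$ or an ancestor of $X$. Every common cause of $A$ and $B$ is thus an ancestor of $X$, and hence a covariate. This preserves (ii). By acyclicity, a common cause is not a descendant of $A$ or $B$. In a DAG, the top of each arc not already blocked is a common cause. The set of all common causes is therefore primary, and it contains a pure set.

For $v\in W'$, define a set of old layer indices $I(v)$ as follows. If $v\in L_i$ with $i$ an integer, put $I(v)=\{i\}$. If $v\notin W$, let $I(v)$ contain each $i$ for which some directed path from $v$ first meets $W$ in $L_i$. Purity gives
$$
v\in L_{i-1/2}\quad\Longrightarrow\quad\{i-1,i\}\subseteq I(v). \tag{3}
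$$

Suppose that $v=v'$, or that $v\leftrightarrow v'$ in $\mathcal G(W')$. We claim that
$$
|i-j|\le1\qquad\text{for all } i\in I(v),\ j\in I(v'). \tag{4}
$$
For $i\ne j$, join the directed paths from $v$ to $L_i$ and from $v'$ to $L_j$, using the arc between $v$ and $v'$ if $v\neq v'$. (The directed path from an old vertex is trivial.) The resulting walk has no colliders, has arrowheads at both ends, and has no interior vertex in $W$. By (F), $\mathcal G(W)$ has a bidirected edge between $L_i$ and $L_j$. Thus (4) follows from (iii).

By (3) and (4), the new layers are disjoint and no bidirected edge of $\mathcal G(W')$ joins two different new layers. They also show that the only old layers to which $L_{i-1/2}$ can be joined are $L_{i-1}$ and $L_i$, and that nonconsecutive old layers are not joined. Finally, $L_{i-1}$ and $L_i$ are no longer joined, because $W'$ contains a primary set for each pair between them. This proves (i) and (iii).

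After $r$ rounds, $X\in L_0$ and $Y\in L_{2^r}$, so (iii) gives $d(S_r)\ge2^r$. The set $\bar S_r$ is a working set by construction. ∎

If a layer is empty, then $d(S_r)=\infty$ and the algorithm can stop with a sufficient adjustment set.

## 5. The minimax error

**Theorem 3.** *Let $\theta=1/\cosh\alpha\in(0,1)$ and let $r\ge0$ be an integer. In the setting of Section 2.3, the minimax error over $\mathcal M_\theta$ of procedures with at most $r$ rounds equals*
$$
\frac1{\sinh(2^r\alpha)} .
$$
*It is attained by Algorithm 1 with $\hat\beta=\beta_{S_r}$.*

The upper bound follows from Theorems 1 and 2. For the lower bound, we first construct a graph that reveals its vertices slowly. We then choose coefficients that make the revealed variables uninformative.

### 5.1. Nested butterflies

Put $m=2^r$. The graph $\mathcal G_m$ has vertices $Z_k$ for $k\in\{0,\tfrac12,1,\tfrac32,\dots,m\}$, with $X=Z_0$ and $Y=Z_m$. For $0<k<m$, let $h(k)\in\{\tfrac12,1,2,4,\dots\}$ be the number for which $k/h(k)$ is an odd integer. The edges are
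$$
X\to Y\qquad\text{and}\qquad Z_{k-h(k)}\leftarrow Z_k\to Z_{k+h(k)}\quad(0<k<m).
$$
The graph is acyclic, since $h$ increases along edges once we set $h(0)=m$ and $h(m)=2m$. The graph $\mathcal G_2$ is the butterfly with an added edge $X\to Y$.

A *dyadic interval* is an interval $[j\ell,(j+1)\ell]\subseteq[0,m]$ with $j$ an integer and $\ell\in\{\tfrac12,1,2,\dots,m\}$. If $k$ lies strictly inside a dyadic interval $[a,b]$, then $[k-h(k),k+h(k)]\subseteq[a,b]$. The parents of $Z_k$ have indices $k\pm h'$ with $h'<h(k)$. This gives the following property.

> **(P)** For a dyadic interval $[a,b]$, an edge with exactly one endpoint indexed in $(a,b)$ points from that endpoint to $Z_a$ or $Z_b$.

Call $W$ *dyadic* if its indices are the endpoints of a partition of $[0,m]$ into dyadic intervals. We call these intervals its *cells*.

**Lemma 2.** *Let $W$ be dyadic, let $A,B\in W$ be distinct, and let $T\subseteq W\setminus\{A,B\}$. Every member of a minimal primary adjustment set for $A,B$ relative to $T$ belongs to $W$ or is indexed by the midpoint of a cell of $W$.*

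*Proof.* Suppose that a member $v$ of a minimal set $C$ is of neither kind. Then its index lies strictly inside one half of a cell $[a,b]$ with midpoint $c$. We take this half to be $(a,c)$, the other case being symmetric.

By minimality, some arc $\pi$ between $A$ and $B$ meets $T\cup C$ only at $v$. Consider the maximal stretch of $\pi$ that contains $v$ and is indexed in $(a,c)$. The endpoints of $\pi$ are in $W$. By (P), this stretch is therefore left through one edge into $Z_a$ and one edge into $Z_c$.

As $Z_c\notin W$, it is an interior non-collider of $\pi$. So $\pi$ continues to a child of $Z_c$, which must be $Z_b$. Replacing the stretch by the edge $Z_a\leftarrow Z_c$ gives an arc between $A$ and $B$ that avoids $T\cup C$. This contradicts the assumption that $C$ is primary. ∎

Two consequences follow by induction. Every working set of $\mathcal G_m$ is dyadic. Also, after $j\le r$ rounds of any procedure, the index of every named vertex is a multiple of $m/2^j$. In particular, only $Z_0,Z_1,\dots,Z_m$ can be named within $r$ rounds.

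### 5.2. The extremal model

Write $\theta_h=1/\cosh(h\alpha)$, so that $\theta_1=\theta$. Assign coefficients as follows.

- The edge $X\to Y$ has coefficient $\theta_m$.
- For each integer $0<k<m$, both edges out of $Z_k$ have coefficient $\theta_{h(k)}/2$.
- For $i=1,\dots,m$, the edges from $Z_{i-1/2}$ to $Z_{i-1}$ and to $Z_i$ have coefficients $-\sqrt\theta$ and $\sqrt\theta$, respectively.

The errors are independent and normal. Their variances are $1-\theta$ at $X$ and $Y$, $2(1-\theta)$ at the other integer indices, and $1$ at the remaining indices.

**Lemma 3.** *In this model, every dyadic set satisfies condition 2 of Lemma 1, so the model belongs to $\mathcal M_\theta$. Moreover, $Z_0,Z_1,\dots,Z_m$ are mutually independent, and*
$$
\beta\,\frac{\operatorname{sd}(X)}{\operatorname{sd}(Y)}=\frac1{\sinh(m\alpha)} .
$$

*Proof.* For any $W\supseteq\{X,Y\}$, and with $x$ extended by (1),
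$$
Q_W(x)=\sum_{i=1}^m\Big\{(1-\theta)(x_{i-1}^2+x_i^2)+x_{i-1/2}^2\Big\}. \tag{5}
$$
Define
$$
c_h=\frac{\tanh\alpha}{\tanh(h\alpha)},\qquad q_h(u,v)=c_h\,(u^2+v^2-2\theta_huv).
$$
If $Z_{i-1/2}\notin W$, then $x_{i-1/2}=\sqrt\theta\,(x_i-x_{i-1})$, and the $i$th term of (5) equals $q_1(x_{i-1},x_i)$.

The double angle formulas give $\theta_{2h}=\theta_h^2/(2-\theta_h^2)$ and $c_{2h}=c_h(1-\theta_h^2/2)$. Completing the square in $z$ then yields
$$
q_h(u,z)+q_h(z,v)=2c_h\Big\{z-\frac{\theta_h}2(u+v)\Big\}^2+q_{2h}(u,v). \tag{6}
$$

Let $W$ be dyadic. At each integer index outside $W$, the rule (1) makes the square in (6) vanish. By repeated use of (6), a cell $[a,b]$ of length $h\ge1$ therefore contributes $q_h(x_a,x_b)$ to (5). This lies between $(1-\theta)c_h(x_a^2+x_b^2)$ and $(1+\theta)c_h(x_a^2+x_b^2)$, because $\theta_h\le\theta$. The remaining terms of (5) have $Z_{i-1},Z_{i-1/2},Z_i\in W$ and are diagonal. Summing these bounds proves the first assertion.

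Now let $W=\{Z_0,Z_1,\dots,Z_m\}$. The omitted vertices have no parents, so $E^W_i=Z_i-\sum_{k=0}^mb_{ki}Z_k$. Hence $\sum_ix_iE^W_i=\sum_ky_kZ_k$, where
$$
y_0=x_0-\theta_mx_m,\qquad y_m=x_m,\qquad y_k=x_k-\frac{\theta_{h(k)}}2\big(x_{k-h(k)}+x_{k+h(k)}\big)\quad(0<k<m).
$$
The map $x\mapsto y$ is a bijection by acyclicity. Applying (6) at the scales $h=1,2,\dots,m/2$, and then completing the square in $q_m(x_0,x_m)$, gives
$$
\operatorname{Var}\Big(\sum_{k=0}^my_kZ_k\Big)=\sum_{k=1}^{m-1}2c_{h(k)}y_k^2+c_my_0^2+c_m(1-\theta_m^2)y_m^2 .
$$
This form is diagonal, so the Gaussian variables $Z_0,\dots,Z_m$ are independent. Finally, $\beta=\theta_m$, and so $\beta\operatorname{sd}(X)/\operatorname{sd}(Y)=\theta_m/\sqrt{1-\theta_m^2}=1/\sinh(m\alpha)$. ∎

### 5.3. Proof of Theorem 3

Rescale $Z_0,Z_1,\dots,Z_m$ to have unit variance, and call the resulting model $\mathsf P_+$. Obtain $\mathsf P_-$ from it by replacing $Y$ with $-Y$. Both models belong to $\mathcal M_\theta$ and have graph $\mathcal G_m$. Their effects are $\delta$ and $-\delta$, where $\delta=1/\sinh(2^r\alpha)$.

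Answers depend only on the graph. By Lemmas 2 and 3, the variables named within $r$ rounds are independent standard normal under both models. The output $(S,\hat\beta)$ of any procedure thus has the same distribution under $\mathsf P_+$ and $\mathsf P_-$, and $\sigma(S)=1$. Since $|\hat\beta-\delta|+|\hat\beta+\delta|\ge2\delta$, the expected error is at least $\delta$ under one of the two models. ∎

### 5.4. Variations of the setting

The class $\mathcal M_\theta$ constrains only working sets. For moderate $\theta$, constraining every set makes no difference. The following result is proved in Appendix A.1.

**Proposition 1.** *If $\theta\le1/2$, the model of Section 5.2 satisfies $\theta(W)\le\theta$ for every $W\supseteq\{X,Y\}$. For such $\theta$, Theorem 3 therefore also holds over the smaller class defined by this requirement.*

*Remark 2 (Faithfulness).* The models $\mathsf P_\pm$ rely on exact cancellation. If the procedure sees a sample of any fixed size in place of the distribution, the lower bound also holds over faithful models. Construct $\mathsf P_\pm$ with some $\eta<\theta$ in place of $\theta$, and perturb them to faithful models, which are dense (Spirtes, Glymour and Scheines, 2000). The quantities $\theta(W)$, $\beta$ and $\sigma(S)$ are continuous in the parameters, and so is the law of the sample in total variation. The two-point bound above thus loses an arbitrarily small amount. Then let $\eta\uparrow\theta$.

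*Remark 3 (Unmarked answers).* If the user lists all minimal sets but does not mark the pure ones, at most one round is lost. Ask every possible question in each round. After $r-1$ rounds, the procedure knows all working sets generated in $r-1$ steps, including one produced by bisection. Round $r$ reveals their bidirected edges, since an edge is absent exactly when the empty set is primary. Choosing the set with the largest $d(S)$ gives error at most $1/\sinh(2^{r-1}\alpha)$.

## 6. Two restrictions that prevent convergence

Algorithm 1 uses as many questions per round as it needs, and it insists on common causes. Neither feature can be dropped.

**Theorem 4.** *For every $\theta=1/\cosh\alpha\in(0,1)$, the minimax error over $\mathcal M_\theta$ equals $1/\sinh(2\alpha)$ in each of the following settings.*

1. *The procedure asks at most $t$ questions in total, for any fixed $t\ge1$.*
2. *The procedure uses at most $r$ rounds, for any fixed $r\ge1$. The user answers each question with a single minimal primary adjustment set, if there is one, and the supremum in (2) also ranges over the user's choices.*

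The proof is in Appendix A.2. For the first statement, one active butterfly is hidden among many inactive ones. For the second, the user names successive vertices of a long chain of mediators and never reaches the common causes behind them.

## 7. Example

Take $\theta=1/2$ and $r=2$, so that $\cosh\alpha=2$, $\cosh2\alpha=7$ and $\cosh4\alpha=97$. In the extremal model on $\mathcal G_4$, the edges out of $Z_1$ and $Z_3$ have coefficient $1/4$. The edges out of $Z_2$ have coefficient $1/14$, and $X\to Y$ has coefficient $1/97$. Bisection proceeds as follows.

1. The pair $(X,Y)$ yields $\{Z_2\}$. The bidirected edges are now $X\leftrightarrow Z_2\leftrightarrow Y$.
2. The pairs $(X,Z_2)$ and $(Z_2,Y)$ yield $\{Z_1\}$ and $\{Z_3\}$. The bidirected edges are now $X\leftrightarrow Z_1\leftrightarrow Z_2\leftrightarrow Z_3\leftrightarrow Y$.

These five variables are independent, so every regression on them reports no effect. The standardized effect is $1/\sqrt{97^2-1}\approx0.0103$. A third round would name the four remaining variables and remove the bias entirely.

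The table gives the minimax error of Theorem 3 for two values of $\theta$.

| | $r=0$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|---|
| $\theta=0.5$ | 0.577 | 0.144 | 0.0103 | $5.3\times10^{-5}$ | $1.4\times10^{-9}$ |
| $\theta=0.9$ | 2.06 | 0.929 | 0.316 | 0.0477 | 0.0011 |

## 8. Discussion

Within $\mathcal M_\theta$, no fixed number of rounds guarantees exact identification, but $\log_2\log n+O(1)$ rounds make the bias small relative to $\sigma(S)/\sqrt n$. Neither a different order of questions nor a different estimator can improve the worst-case error of bisection and least squares.

The lower bounds concern questions about minimal primary adjustment sets. A user who could list every parent of $X$ would settle the problem at once. The upper bound controls the number of rounds, while the number of questions and covariates may be large. Theorem 4 shows that this cannot be avoided by a fixed budget of questions.

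When some common causes are unobservable, bisection may be impossible to complete. Theorem 1 still applies to whatever set has been selected, provided its confounding strength is at most $\theta$. The distance $d(S)$ can be bounded below by treating every edge not yet ruled out as present.

Theorem 2 is purely graphical, so its use is not limited to linear models. Appendix B derives a doubly exponential upper bound for discrete nonparametric models under a different sensitivity assumption. We do not determine the minimax error in that setting.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Let $x,y\in\mathbb R^W$ have disjoint supports. Let $p$ and $n$ be the extensions of $x+y$ and $x-y$, so that $p_k^2=n_k^2$ whenever $Z_k\in W$. Put
$$
\kappa=\frac{1+\theta}{1-\theta},\qquad g_k=\max(p_k^2-n_k^2,\,0),\qquad \mathcal D=\sum_{i=1}^m(n_i-n_{i-1})^2 .
$$
By Lemma 1, it suffices to show that $\kappa Q_W(x-y)-Q_W(x+y)\ge0$. We expand this difference by (5).

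If $Z_{i-1/2}\notin W$, the $i$th term is $\kappa q_1(n_{i-1},n_i)-q_1(p_{i-1},p_i)$. This is at least
$$
(1+\theta)(n_{i-1}^2+n_i^2)+\kappa\theta(n_i-n_{i-1})^2-(1+\theta)(p_{i-1}^2+p_i^2).
$$
If $Z_{i-1/2}\in W$, the $i$th term is at least
$$
(1+\theta)(n_{i-1}^2+n_i^2)-(1-\theta)(p_{i-1}^2+p_i^2)\ \ge\ 2\theta(n_{i-1}^2+n_i^2)-(1-\theta)(g_{i-1}+g_i).
$$
In both cases the term is at least $\theta(n_i-n_{i-1})^2-(1+\theta)(g_{i-1}+g_i)$. Hence
$$
\kappa Q_W(x-y)-Q_W(x+y)\ge\theta\mathcal D-2(1+\theta)\sum_{k=0}^mg_k. \tag{7}
$$

Take an integer $0<k<m$, and put $h=h(k)$, $a=k-h$ and $b=k+h$. If $Z_k\notin W$, then (1) gives
$$
p_k^2-n_k^2=\frac{\theta_h^2}4\big\{(p_a+p_b)^2-(n_a+n_b)^2\big\}\le\frac{\theta_h^2}4\big\{2g_a+2g_b+(n_a-n_b)^2\big\}.
$$
If $Z_k\in W$, then $g_k=0$. In either case,
$$
g_k\le\frac{g_a+g_b}2+\frac{\theta_h^2}4(n_a-n_b)^2. \tag{8}
$$

Let $G_h$ be the sum of $g_k$ over the multiples $k$ of $h$ in $[0,m]$. Then $G_m=0$. Sum (8) over the odd multiples of $h$. The corresponding intervals $[a,b]$ partition $[0,m]$, so the Cauchy–Schwarz inequality gives $\sum(n_a-n_b)^2\le2h\mathcal D$. We obtain
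$$
hG_h\le2hG_{2h}+\tfrac12h^2\theta_h^2\,\mathcal D .
$$
Now $h^2\theta_h^2=f(h)-f(2h)$, where $f(h)=h^2/\sinh^2(h\alpha)$. Summing over $h=1,2,\dots,m/2$ therefore yields
$$
G_1\le\tfrac12f(1)\,\mathcal D=\frac{\theta^2\mathcal D}{2(1-\theta^2)} .
$$
The right side of (7) is thus at least $\theta\mathcal D\{1-\theta/(1-\theta)\}$, which is nonnegative for $\theta\le1/2$. ∎

### A.2. Proof of Theorem 4

Any minimal primary adjustment set $S$ for $X,Y$ relative to $\emptyset$ gives a working set $\bar S$ with $d(S)\ge2$. Such a set exists by Theorem 2. By Theorem 1, one question therefore achieves error at most $1/\sinh(2\alpha)$ in both settings. It remains to prove the lower bounds.

**Statement 1.** Take $N$ copies of $\mathcal G_2$ that share only $X$, $Y$ and the edge $X\to Y$. Denote the covariates of copy $k$ by $Z^k_{1/2},Z^k_1,Z^k_{3/2}$. In the model $\mathsf P_{k,\pm}$, the variables $X$, $Y$ and copy $k$ follow the model $\mathsf P_\pm$ with $m=2$. All other covariates have standard normal errors, and the edges out of them have coefficient zero.

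Every working set other than $\{X,Y\}$ contains all the centres $Z^j_1$. So every working set meets copy $k$ in a dyadic set, and the other copies only add a diagonal form to $Q_W$. By Lemmas 1 and 3, $\mathsf P_{k,\pm}\in\mathcal M_\theta$.

The answer to $(A,B;T)$ can contain $Z^k_{1/2}$ or $Z^k_{3/2}$ only if $Z^k_1\in\{A,B\}$. To see this, suppose that $Z^k_{1/2}$ belongs to a minimal set $C$. Some arc meets $T\cup C$ only at that vertex, and it contains $X\leftarrow Z^k_{1/2}\to Z^k_1$. If $Z_1^k$ were an interior vertex, replacing this segment by $X\leftarrow Z^k_1$ would give an arc avoiding $T\cup C$, which is impossible. The same argument, with $Y$ in place of $X$, applies to $Z^k_{3/2}$.

Fix the random choices of the procedure. Run it on this graph with all coefficients zero and all errors standard normal. In $t$ questions it names vertices $Z^k_{1/2}$ or $Z^k_{3/2}$ for at most $2t$ values of $k$. For every other $k$, its runs under $\mathsf P_{k,+}$ and $\mathsf P_{k,-}$ coincide with this run, and $\sigma(S)=1$.

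Averaging over $k$, the sign and the random choices shows that the worst-case error is at least $(1-2t/N)/\sinh(2\alpha)$. Let $N\to\infty$.

**Statement 2.** Consider the DAG with edges
$$
M_r\to M_{r-1}\to\dots\to M_0,\qquad X\leftarrow M_0\to Y,\qquad X\to Y,
$$
$$
X\leftarrow U\to M_r,\qquad Y\leftarrow U'\to M_r,\qquad M_j\leftarrow F_j\to M_r\quad(0\le j<r).
$$
The top of an arc has two children. If the top is $M_0$, the arc is $X\leftarrow M_0\to Y$. Otherwise the arc enters $M_r$ and follows the chain until it reaches one of its own endpoints or $M_0$.

It follows that $\{M_0\}$ blocks all arcs between $X$ and $Y$. For $1\le j\le r$, the set $\{M_j\}$ blocks all arcs between any other pair in $\{X,Y,M_0,\dots,M_{j-1}\}$. In round $j+1$, the user can therefore answer every question with a minimal set that is $\emptyset$, $\{M_0\}$ or $\{M_j\}$. Only $X$, $Y$ and vertices of the chain are ever named.

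Fix $0<\eta<\theta$ and a small $\epsilon>0$. Let $U,U',F_j,\xi_j$ be standard normal, and let $e$ be normal with mean zero and variance $2(1-\eta)-2r\epsilon^2$, all independent. Set
$$
M_r=\sqrt\eta\,(U-U')-2\epsilon\sum_{j<r}F_j+e,\qquad M_j=M_{j+1}+\epsilon(F_j+\xi_j)\quad(0\le j<r).
$$
Generate $X$ and $Y$ as in Section 5.2 with $m=2$, with $\eta$ in place of $\theta$, and with $(U,M_0,U')$ in place of $(Z_{1/2},Z_1,Z_{3/2})$. We have
$$
M_0=\sqrt\eta\,(U-U')+e+\epsilon\sum_{j<r}(\xi_j-F_j),
$$
so $(X,U,M_0,U',Y)$ has exactly the distribution of that butterfly model. The increments $F_j+\xi_j$ are jointly independent of these five variables. By Lemma 3, $X$, $Y$ and the vector $(M_0,\dots,M_r)$ are mutually independent.

We check that the model belongs to $\mathcal M_\theta$ for small $\epsilon$. For $W=\{X,Y\}$, the errors are those of the butterfly model. Any other working set $W$ contains $M_0$. Let $M_l$ be its chain vertex with the largest index.

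As $\epsilon\to0$, the covariance matrix of the errors of $W\cap\{X,U,M_l,U',Y\}$ converges to that of a dyadic set in the butterfly model. After standardization, the other errors are fixed linear combinations of disjoint collections of the $F_j$ and $\xi_j$. They have correlation $O(\epsilon)$ with $E^W_{M_l}$ and are uncorrelated with all the rest. The correlation matrix of $E^W$ thus converges to the direct sum of a butterfly correlation matrix and an identity matrix. By Lemmas 1 and 3, this limit has confounding strength at most $\eta$. Canonical correlations are continuous on positive definite matrices, and there are finitely many sets $W$. Hence every working set has $\theta(W)\le\theta$ once $\epsilon$ is small enough.

Finally, rescale $X$ and $Y$ to unit variance, and compare the model with the one obtained by replacing $Y$ with $-Y$. The answers and the distribution of the named variables are the same in both models, and $\sigma(S)=1$. The effects are $\pm1/\sinh(2\alpha')$, where $\cosh\alpha'=1/\eta$. The argument of Section 5.3 gives worst-case error at least $1/\sinh(2\alpha')$. Let $\eta\uparrow\theta$. ∎

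## Appendix B. A nonparametric upper bound

Consider a DAG with finitely valued variables $v=f_v(\mathrm{pa}(v),e_v)$ and independent noise terms $e_v$. Let $Y(x)$ denote the potential outcome. The *maximal correlation* of two random elements is the supremum of the correlations between square integrable functions of them. It is taken to be zero if either element is constant.

**Proposition 2.** *Let $S$ be a set of covariates, let $m$ be an integer with $2\le m\le d(S)$, and let $\Pr(S=s)>0$. Suppose that, given $S=s$, the noise terms of any two disjoint subsets of $V\setminus\bar S$ have maximal correlation at most $\gamma$. Then, given $S=s$, the maximal correlation of $X$ and $Y(x)$ is at most $\gamma^{m-1}$. In particular, for $S=S_r$ with $r\ge1$, it is at most $\gamma^{2^r-1}$.*

*Proof.* Take the layers $L_0,\dots,L_m$ from the proof of Theorem 1. Let $N_i$ consist of $L_i$ and the vertices outside $\bar S$ that have a directed path first meeting $\bar S$ in $L_i$. By (F), $N_i\cap N_j=\emptyset$ when $|i-j|\ge2$. The sets $O_i=N_{i-1}\cap N_i$, $1\le i\le m$, are therefore disjoint subsets of $V\setminus\bar S$.

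By recursive substitution, $S=s$ holds exactly when each $w\in S$ takes the value $s_w$ with the other members of $S$ set to their values in $s$. This event is an intersection of events $\mathcal A_0,\dots,\mathcal A_m$, where $\mathcal A_i$ depends only on $e_{N_i}$. On this event, $X$ is a function of $e_{N_0}$ and $Y(x)$ is a function of $e_{N_m}$.

The sets $N_0\cup\dots\cup N_{i-1}$ and $N_i\cup\dots\cup N_m$ intersect only in $O_i$. Their noise terms are thus conditionally independent given $e_{O_i}$ and $S=s$. It follows that
$$
X,\ e_{O_1},\ \dots,\ e_{O_m},\ Y(x)
$$
is a Markov chain given $S=s$. Maximal correlation is the norm of the conditional expectation operator on centred functions, so it is submultiplicative along a Markov chain. Each of the $m-1$ links from $e_{O_i}$ to $e_{O_{i+1}}$ contributes a factor of at most $\gamma$. ∎
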